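# Nearly Linear Throughput in Random Wireless Networks by Scheduling with Propagation Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** When propagation delays are ignored, collision-free scheduling gives each of $n$ randomly placed nodes in the plane a throughput of $O(n^{-1/2})$. We show that delays remove almost all of this loss at polynomial bandwidth. The nodes are independent and uniform in the unit cube of a fixed dimension $d\ge2$. Delays equal Euclidean distances, positions are known exactly, and the nodes share a clock with timeslots of length $1/L$. If $L\ge n^{2/(d-1)}$, then with high probability one two-hop scheme supports every permutation of the nodes at rate $\exp(-O((\log n)^{3/4}\log\log n))=n^{-o(1)}$ packets per timeslot per node. This holds even if every link interferes with every other link. Under the protocol model with $L=n^\gamma$, the Gupta–Kumar exponent can be improved if and only if $\gamma>1/d$. Both achievability results follow from an inner bound on the scheduling rate region that holds for every placement. Its proof uses a digit construction in which the timing margin between two signals grows with the square of their separation.

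## I. Introduction

Two signals collide only if they reach a receiver at the same time. A scheduler that knows the propagation delays can therefore keep many mutually interfering links in use at once. Yang, Ma and Liu [1] characterized the resulting rate region, for integer delays, by the cycles of a finite scheduling graph. That graph is exponentially large, and the characterization does not tell us how much a typical network gains. We study this question for delays that come from random node positions.

### A. Background and Related Results

Without delays, Gupta and Kumar showed that the per-node throughput under the protocol model is $O(n^{-1/d})$ for $d=2,3$ [2], [3]. Known ways to obtain nearly linear aggregate throughput use an additional resource, such as mobility [4], distributed MIMO processing [5], or time-varying channel phases [6].

With delays, Chitre, Motani and Shahabudeen [7] proved that $n$ half-duplex nodes in one collision domain have throughput at most $n/2$, and found special geometries that attain it. Grokop, Tse and Yates [8] considered $K$ links with independent random delays. They obtained a nearly linear sum rate with bandwidth $\exp(O(K^2\log K))$, and asked how much bandwidth is needed. Approximation of real delays is studied in [9], and multiflow optimization over the rate region in [10]. To our knowledge, no earlier scheduling scheme improves the Gupta–Kumar exponent for random static nodes at polynomial bandwidth.

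Our construction is related to the minimal distance problem. It asks for many points in the unit square, each with a line through it that stays at distance at least $\delta$ from the other points. Cohen, Pohoata and Zakharov [11] proved the upper bound $\delta^{-3/2-o(1)}$. After constructions in [12] and [13], Pohoata [14] attained this exponent using number fields. As in [13] and [14], we arrange that an incidence forces a sum of squares to vanish, in our case approximately. The use of a quadratic form on digit vectors goes back to Behrend [15] and to Sárközy's sets avoiding near-integer distances [16]. Arguing at the first differing digit follows Ruzsa [17].

The minimal distance problem requires a margin only at the finest scale. Random nodes cannot be moved into special positions, so we need a margin that grows with the separation of the two signals. Obtaining such a margin with no loss in the exponent is the main new step.

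### B. Main Contributions

Rates are measured in packets per timeslot, so shortening the timeslot gives no gain by itself. All results assume a fixed $d\ge2$ and Euclidean delays.

1. For any placement and large $L$, links of length at least $1/10$ can carry any demand whose total in each tube of radius $L^{-1/2}$ is at most $L^{-(d-1)/2-o(1)}$ (Theorem 1).
2. For a uniform random placement and $L\ge n^{2/(d-1)}$, with high probability every node can send and receive at rate $n^{-o(1)}$ under every traffic pattern, using two hops (Theorem 2). Thus $L=n^2$ suffices in the plane and $L=n$ in three dimensions.
3. For a uniform random placement under the protocol model, a polynomial gain over the Gupta–Kumar law appears exactly when the timeslot is polynomially shorter than the nearest-neighbor delay $n^{-1/d}$ (Theorem 3).

We do not determine the smallest exponent of $L$ that permits nearly linear throughput. Our bounds place it between $1/(d-1)$ and $2/(d-1)$.

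### C. Paper Organization

Sec. II gives the model. Sec. III contains the digit construction, and Sec. IV turns it into schedules. Sec. V treats random networks, and Sec. VI lists open problems.

## II. Geometric Network Model and Rate Region

Fix $d\ge2$. Throughout the paper,
$$\kappa=d-1,\qquad \psi(x)=\exp\big((\log x)^{3/4}\log\log x\big).$$
The function $\psi(x)$ is $x^{o(1)}$ and grows faster than every power of $\log x$. Constants $C$, and those implied by $O(\cdot)$, depend only on $d$ and on the parameter $\Delta$ below when it is present.

### A. Network Model

The nodes are $n$ distinct points of $[0,1]^d$. Signals travel at unit speed and a timeslot has length $1/L$. We call $L\ge1$ the *resolution*; it is proportional to the bandwidth.

The link set $\mathcal L$ consists of all ordered pairs $l=(\mathrm s_l,\mathrm r_l)$ of distinct nodes, and $|l|=|\mathrm s_l-\mathrm r_l|$. As in [1], define the link-wise delay
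$$D_{\mathcal L}(l,l')=L\big(|\mathrm s_l-\mathrm r_l|-|\mathrm s_{l'}-\mathrm r_l|\big).$$
We use two collision profiles.

- In the *complete* profile, $\mathcal I(l)=\mathcal L\setminus\{l\}$.
- In the *protocol* profile with a fixed $\Delta>0$, $\mathcal I(l)=\{l'\ne l:|\mathrm s_{l'}-\mathrm r_l|\le(1+\Delta)|l|\}$.

**Definition 1 (Collision-free schedule).** A *transmission* is a pair $(l,t)\in\mathcal L\times\mathbb Z$. We say that $(l',t')$ *hits* $(l,t)$ if $l'\in\mathcal I(l)$ and
$$|t+D_{\mathcal L}(l,l')-t'|<1.\tag{1}$$
A *schedule* is a set of transmissions. It is *collision-free* if none of them hits another.

Condition (1) says that the two packets overlap at $\mathrm r_l$. Both profiles enforce half-duplex operation and allow each node at most one transmission per timeslot.

*Remark 1.* Rounding the delays $L|z-z'|$ down gives a discrete network in the sense of [1]. A collision in that network implies (1), so our achievability results hold there too. Our converse is for the overlap rule (1).

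### B. Rate Region and Throughput

The rate of a link is the limiting fraction of timeslots in which it is active. The *scheduling rate region* $\mathcal R$ is the closure of the set of nonnegative vectors dominated by rate vectors of collision-free schedules. We use two elementary properties.

First, $\mathcal R$ is convex. As in [1], we may concatenate long segments of different schedules, separated by guard intervals.

Second, $\mathcal R$ does not shrink when $L$ is multiplied by a positive integer $j$. Indeed, splitting each packet into $j$ consecutive packets creates no overlap.

**Definition 2 (Throughput).** A nonnegative traffic matrix $\Lambda=(\Lambda(z,z'))$, indexed by pairs of distinct nodes, is *admissible* if its row and column sums are at most $1$. The *throughput* $\lambda^*$ is the supremum of those $\lambda$ such that, for every admissible $\Lambda$, the traffic $\lambda\Lambda$ can be routed as a multicommodity flow whose vector of link loads lies in $\mathcal R$.

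We always have $\lambda^*\le1$.

## III. A Set with Margins at Every Scale

In Sec. IV each transmission will receive a *label* $g=(x,y,h)\in\mathbb R^\kappa\times\mathbb R^\kappa\times\mathbb R$. Roughly, $x$ and $y$ are the transverse positions of its transmitter and receiver, and $h$ records its timing. For labels $g$ and $g'=(x',y',h')$, put
$$\Phi(g,g')=h'-h-(x'-x)\cdot y,\qquad \operatorname{sep}(g,g')=\max\{|x'-x|,|y'-y|\}.$$
A collision will force $\Phi$ to be nearly zero, with an error proportional to $\operatorname{sep}^2$. The following lemma supplies a large set of labels that tolerates this error.

**Lemma 1.** *Let $m\ge\kappa+4$ and $J\ge1$ be integers, and set*
$$b=m^m,\quad c=b^{m+1},\quad B=bc,\quad M=c^{m+1},\quad N=B^J,\quad \varepsilon=\frac1{MN}.$$
*There is a Borel set $\mathcal C\subset[0,\frac12]^\kappa\times[0,\frac12]^\kappa\times\mathbb R$, invariant under $h\mapsto h+1$, with the following properties.*

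1. *The measure of $\mathcal C\cap\{0\le h<1\}$ is $\mu=N^{-\kappa-3d/(m+2)}M^{-2\kappa}$.*
2. *Any $g,g'\in\mathcal C$ satisfy either $\operatorname{sep}(g,g')\le\sqrt\kappa\,\varepsilon$ or*
$$|\Phi(g,g')|\ge\frac1M\max\{\operatorname{sep}(g,g'),1/N\}^2.\tag{2}$$

*Remark 2.* The vectors $x$ and $y$ will carry the same digits in different orders, grouped into $J$ stages. One condition on $h$, which costs a factor $b^{-3}$ in measure, distinguishes all $b^{\kappa(m-1)}$ values of a stage. The digits of one stage must lie far apart, to prevent carries. The gaps are filled by the digits of other stages, so that almost all digit positions are used.

*Proof.* We proceed in four steps.

*Step 1: Words.* Let $A=\{0,m,2m,\dots,b-m\}$. A *word* is an array $u=(u_{k,j})$ with $u_{k,j}\in A^\kappa$ for $0\le k<J$ and $1\le j\le m$. Set $u_{k,j}=0$ for all other indices. We call $k$ the *stage*. The number of words is
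$$(b/m)^{\kappa mJ}=(B/b^3)^{\kappa J}.$$
Define
$$X(u)=\sum_{k,j}u_{k,j}B^{-k}c^{-j},\qquad Y(u)=\sum_{k,j}u_{k,j}B^{-k}c^{\,j-m-1}.$$
All coordinates of these vectors lie in $[0,4b/c]$, so $|X(u)|,|Y(u)|\le1/4$.

In base $b$, the digit $u_{k,j}$ of $X(u)$ occupies position $(m+2)k+(m+1)j$. These positions are distinct, since equality of two of them forces $m+2$ to divide the difference of their indices $j$. Hence the vectors $X(u)$ are distinct points of $\varepsilon\mathbb Z^\kappa$.

For $1\le f\le m$, let
$$\xi_f(u)=\sum_{k\ge0}b^{-k}u_{k,f-k},\qquad \eta_f(u)=\sum_{k\ge0}b^{-k}u_{k,f+k}.$$
Let $\xi(u),\eta(u)\in[0,b]^{\kappa m}$ be the concatenations of these vectors. The terms with $k\ge1$ contribute less than $1$ to each coordinate, so
$$\xi_f(u),\ \eta_f(u)\in u_{0,f}+[0,1)^\kappa.\tag{3}$$

*Step 2: A product formula.* We claim that all words $u,u'$ satisfy
$$M\,X(u')\cdot Y(u)\in\xi(u')\cdot\eta(u)+[0,\tfrac18]+b^3\mathbb Z.\tag{4}$$
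Since $B=bc$ and $M=c^{m+1}$, the left side equals
$$\sum_{k',j',k,j}\big(u'_{k',j'}\cdot u_{k,j}\big)\,b^{-k-k'}c^{\,\nu},\qquad \nu=(j-k)-(j'+k').$$
There are three kinds of terms.

- If $\nu\ge1$, then $k+k'\le m-2$. The term is therefore an integer multiple of $c\,b^{-(m-2)}=b^3$.
- If $\nu=0$, put $f=j'+k'=j-k$. Then $1\le f\le m$, and these terms sum to exactly $\xi(u')\cdot\eta(u)$.
- The terms with $\nu\le-1$ are nonnegative, and their sum is at most
$$\frac{\kappa m^2(b-1)^2}{c}\Big(\sum_{k\ge0}b^{-k}\Big)^2=\frac{\kappa m^2b^2}{c}\le\frac18.$$

This proves (4).

*Step 3: The set and its measure.* Let $u^{(k)}$ be the word obtained by deleting the first $k$ stages, so that $u^{(k)}_{i,j}=u_{i+k,j}$ for $i\ge0$. Let $Y_k(u)$ be the part of the sum $Y(u)$ that comes from stages less than $k$.

Define $\mathcal C$ as the set of all $(x,y,h)$ for which some word $u$ satisfies
$$x\in X(u)+[0,\varepsilon)^\kappa,\qquad y\in Y(u)+[0,\varepsilon)^\kappa,\tag{5}$$
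and, for every $k=0,\dots,J-1$,
$$MB^{2k}\big(h-x\cdot Y_k(u)\big)-\tfrac12|\xi(u^{(k)})|^2\in[0,1)+b^3\mathbb Z.\tag{6}$$
By Step 1, $x$ determines $u$.

Fix $x$ and $y$ satisfying (5). The $k$th condition in (6) restricts $h$ to intervals of length $\ell_k=1/(MB^{2k})$, repeated with period $b^3\ell_k$. Every such period divides $1$, and the period of every later condition divides $\ell_k$. Thus, working backward from $k=J-1$, each condition multiplies the density of permitted values of $h$ by exactly $b^{-3}$. The measure in property 1 is therefore
$$(B/b^3)^{\kappa J}\,\varepsilon^{2\kappa}\,b^{-3J}=N^{-\kappa}b^{-3dJ}M^{-2\kappa}=\mu.$$

*Step 4: The margin.* Let $g,g'\in\mathcal C$ have words $u,u'$. If $u=u'$, then (5) gives $\operatorname{sep}(g,g')\le\sqrt\kappa\,\varepsilon$.

Otherwise, let $k$ be the first stage at which the words differ. Put $v=u^{(k)}$, $v'=u'^{(k)}$ and $\bar y=Y_k(u)=Y_k(u')$. By (5),
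$$B^k(x'-x)=X(v')-X(v)+e_1,\qquad B^k(y-\bar y)=Y(v)+e_2,\tag{7}$$
where $|e_1|,|e_2|\le\sqrt\kappa/(BM)$. In particular $|x'-x|\le B^{-k}$, and in the same way $|y'-y|\le B^{-k}$.

Now write
$$\Phi(g,g')=(h'-x'\cdot\bar y)-(h-x\cdot\bar y)-(x'-x)\cdot(y-\bar y)$$
and multiply by $MB^{2k}$. Apply (6) to the first two terms, and (7) and (4) to the last. The vectors $e_1,e_2$ contribute at most $\sqrt\kappa/B\le1/8$. Hence, modulo $b^3$,
$$
\begin{aligned}
MB^{2k}\Phi(g,g')&\equiv\tfrac12|\xi(v')|^2-\tfrac12|\xi(v)|^2-\big(\xi(v')-\xi(v)\big)\cdot\eta(v)+E\\
&=\tfrac12|\xi(v')-\eta(v)|^2-\tfrac12|\xi(v)-\eta(v)|^2+E,
\end{aligned}\tag{8}
$$
where $|E|\le1+\frac18+\frac18<2$.

By (3), $|\xi(v)-\eta(v)|^2\le\kappa m$. The words $v$ and $v'$ differ by at least $m$ in some coordinate of stage $0$, so (3) also gives
$$(m-1)^2\le|\xi(v')-\eta(v)|^2\le\kappa mb^2.$$
Since $m\ge\kappa+4$, we have $(m-1)^2-\kappa m\ge2m+1\ge11$. Also $\kappa m\le b$. The last line of (8) thus lies in $[1,b^3-1]$, and so
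$$|\Phi(g,g')|\ge B^{-2k}/M.$$
As $B^{-k}\ge\max\{\operatorname{sep}(g,g'),1/N\}$, this proves (2). ∎

## IV. An Inner Bound on the Scheduling Rate Region

In this section the placement is arbitrary and the profile is complete. Call a link *long* if its length is at least $1/10$.

**Definition 3 (Tube load).** The *tube* of a link $l$ is the set of points within distance $L^{-1/2}$ of the line through $\mathrm s_l$ and $\mathrm r_l$. A *demand* is a nonzero vector $F\ge0$ supported on the long links. Its *tube load* is
$$\omega(F)=\max_{l\text{ long}}\ \sum\{F(l'):\text{both endpoints of }l'\text{ lie in the tube of }l\}.$$

**Theorem 1.** *For every $d\ge2$ there are constants $C$ and $L_0$ such that the following holds under the complete profile. For every placement in $[0,1]^d$, every $L\ge L_0$ and every demand $F$,*
$$\frac{L^{-(d-1)/2}}{\psi(L)^C\,\omega(F)}\,F\in\mathcal R.$$

We take $m=\lceil(\log L)^{1/4}\rceil$ in Lemma 1, and let $J$ be the largest integer with
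$$8dMN^2\le L.\tag{9}$$
We have $\log M=(m+1)^2m\log m$. Hence, for large $L$, we have $m\ge\kappa+4$, $J\ge1$ and
$$B\le M\le\psi(L),\qquad N^{1/(m+2)}\le\psi(L).\tag{10}$$
Maximality of $J$ gives $L<8dMB^2N^2$. Since $B^2/M\to0$, it follows that
$$\varepsilon<B\sqrt{8d/M}\;L^{-1/2}=o(L^{-1/2}).\tag{11}$$

### A. Labels of Transmissions

Partition $[0,1]^d$ into cubes of side $\sigma=1/(K_0M)$, where $K_0$ is a large integer depending only on $d$. A *class* is the set of long links with transmitter in one given cube and receiver in another given cube. Fix a nonempty class, and consider its transmissions $(l,t)$ with $0\le t<\sigma L$.

Let $z_0$ and $z_0+\ell\,\mathbf e$ be the centers of the two cubes, where $|\mathbf e|=1$ and $1/20\le\ell\le\sqrt d$. An *event* is a pair $(\tau,z)$ of a time and a position. Write $z-z_0=a\mathbf e+w$ with $w\in\mathbf e^\perp\cong\mathbb R^\kappa$, and put
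$$\zeta=\frac{\tau+a}{2\ell},\qquad \chi=\ell(\tau-a).$$
The affine map $(\tau,z)\mapsto(\zeta,w,\chi)$ and its inverse have Lipschitz constants $O(1)$. The *interval* between two events is
$$(\tau_1-\tau_2)^2-|z_1-z_2|^2=2(\zeta_1-\zeta_2)(\chi_1-\chi_2)-|w_1-w_2|^2.$$

The transmission $(l,t)$ has departure event $(t/L,\mathrm s_l)$ and arrival event $(t/L+|l|,\mathrm r_l)$. In the new coordinates these lie within $O(\sigma)$ of $(0,0,0)$ and $(1,0,0)$, respectively. Their interval is zero. The line through them, which we call the *ray* of $(l,t)$, therefore has a unique representation
$$w(\zeta)=(1-\zeta)x+\zeta y,\qquad \chi(\zeta)=h-\tfrac12|x|^2+\tfrac12\zeta|y-x|^2.\tag{12}$$
We take $g=(x,y,h)$ as the label of $(l,t)$.

Choose $K_0$ so large that $|x|,|y|\le1/2$ and that the $\zeta$-coordinates of departure and arrival are within $\vartheta=1/(10M)$ of $0$ and $1$.

**Lemma 2.** *Let $(l,t)$ and $(l',t')$ be two such transmissions of one class, with labels $g$ and $g'$. If $(l',t')$ hits $(l,t)$, then*
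$$|\Phi(g,g')|\le\frac{\operatorname{sep}(g,g')^2}{2M}+\frac{2d}{L}.$$

*Proof.* Let $I(\alpha,\beta)$ be the interval between the point of the ray of $(l',t')$ with $\zeta=\alpha$ and the point of the ray of $(l,t)$ with $\zeta=\beta$. Put
$$\delta(\zeta)=(1-\zeta)(x'-x)+\zeta(y'-y).$$
The interval vanishes along each ray, so $I$ is affine in each variable separately. The same is true of $I(\alpha,\beta)+\delta(\alpha)\cdot\delta(\beta)$. This function vanishes when $\alpha=\beta$, so it is a constant multiple of $\beta-\alpha$. Substitution in (12) gives $I(0,1)=-2\Phi(g,g')$. We obtain the exact identity
$$I(\alpha,\beta)=-2(\beta-\alpha)\Phi(g,g')+(\beta-\alpha)\,\delta(0)\cdot\delta(1)-\delta(\alpha)\cdot\delta(\beta).\tag{13}$$

Take $\alpha$ at the departure of $(l',t')$ and $\beta$ at the arrival of $(l,t)$. By (1), the time difference of these events is within $1/L$ of their spatial distance. Hence $|I(\alpha,\beta)|\le(2\sqrt d+1)/L\le3d/L$.

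Let $r=\operatorname{sep}(g,g')$. We have $|\beta-\alpha-1|\le2\vartheta$, and both $|\delta(\alpha)-\delta(0)|$ and $|\delta(\beta)-\delta(1)|$ are at most $2\vartheta r$. The last two terms of (13) together have absolute value at most $(6\vartheta+4\vartheta^2)r^2\le0.7r^2/M$. Since $2(\beta-\alpha)\ge1.9$, the lemma follows. ∎

### B. Construction of the Schedule

*Proof of Theorem 1.* We first construct a random collision-free set of transmissions for one class.

*Eligible transmissions.* Choose $p,q\in[-1,1]^\kappa$ and $s\in[0,1)$ independently and uniformly, and define
$$T(x,y,h)=(x+p,\ y+q,\ h+q\cdot x+s).$$
The map $T$ preserves both $\Phi$ and $\operatorname{sep}$. Call a transmission with label $g$ *eligible* if $T(g)\in\mathcal C$. Since $|x|,|y|\le1/2$, Lemma 1 shows that each transmission is eligible with probability exactly $4^{-\kappa}\mu$.

Suppose that $(l',t')$ hits $(l,t)$ and that both are eligible. By Lemma 2 and (9),
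$$|\Phi(g,g')|\le\frac{\operatorname{sep}(g,g')^2}{2M}+\frac1{4MN^2}.\tag{14}$$
This rules out (2), so $\operatorname{sep}(g,g')\le\sqrt\kappa\,\varepsilon$. Then (14) gives $|\Phi(g,g')|=O(\varepsilon)$, and hence $|h'-h|=O(\varepsilon)$.

By (12), the two rays are within $O(\varepsilon)$ of each other at each $\zeta\in[-1,2]$. Projecting to space, both endpoints of $l'$ lie within $O(\varepsilon)$ of the line through $l$. By (11), they lie in the tube of $l$ when $L$ is large. Thus eligible transmissions can collide only within a tube.

*Thinning.* Write $\omega=\omega(F)$, and note that $F(l)\le\omega$. Mark each transmission $(l,t)$ with probability $F(l)/(4\omega)$, independently of the other marks and of $T$. Keep a transmission if it is eligible and marked, and is hit by no eligible marked transmission. The kept set is collision-free.

Fix $T$ and an eligible $(l,t)$. For each $l'$, at most two integers $t'$ satisfy (1). The probability that some eligible marked transmission hits $(l,t)$ is therefore at most $2\omega/(4\omega)=1/2$. This event is independent of the mark of $(l,t)$. Averaging over $T$,
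$$\Pr[(l,t)\text{ is kept}]\ge4^{-\kappa}\mu\,\frac{F(l)}{8\omega}.\tag{15}$$

*Frames.* Give each class its own frame, consisting of the $\lceil\sigma L\rceil$ timeslots used above followed by $\lceil\sqrt d\,L\rceil+1$ idle timeslots. Since $|D_{\mathcal L}|\le\sqrt d\,L$, transmissions in different frames do not collide. A frame has at most $3dL$ timeslots, and there are at most $\sigma^{-2d}$ classes.

Repeating the sequence of frames gives a random periodic collision-free schedule. By (15), the expected rate of $l$ is at least
$$\frac{\sigma^{2d+1}}{3d}\cdot4^{-\kappa}\mu\,\frac{F(l)}{8\omega}\ \ge\ \frac{L^{-\kappa/2}}{\psi(L)^C}\cdot\frac{F(l)}{\omega},$$
where we used $N\le\sqrt L$ and (10). The schedule takes finitely many values, so its expected rate vector lies in $\mathcal R$ by convexity. ∎

*Remark 3.* Deciding eligibility and marking for $(l,t)$ requires only the endpoints of $l$, the clock, $F(l)$, an upper bound on $\omega(F)$, and the shared values $p,q,s$. No cross-link delay is needed. If all eligible marked transmissions are sent, each is received without interference with probability at least $1/2$.

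## V. Throughput of Random Networks

In this section the $n$ nodes are independent and uniform in $[0,1]^d$, unless stated otherwise.

### A. Nearly Linear Throughput in Two Hops

**Theorem 2.** *For every $d\ge2$ there is a constant $C$ such that, for large $n$, the following holds with probability at least $1-e^{-\psi(n)}$. Under the complete profile, and hence under the protocol profile, every $L\ge n^{2/(d-1)}$ satisfies*
$$\lambda^*\ge\psi(n)^{-C}=\exp\big(-C(\log n)^{3/4}\log\log n\big).$$
*Two hops suffice, and one vector of link rates serves all admissible traffic matrices.*

*Remark 4.* At this resolution a tube contains very few nodes, so Theorem 1 gives rate about $1/n$ to every long link. We then spread the traffic over relays in the manner of Valiant and Brebner [18].

*Proof.* Let $L_1=n^{2/\kappa}$. Replacing $L$ by $L/\lfloor L/L_1\rfloor$, we may assume that $L_1\le L<2L_1$.

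The points of the cube within $L_1^{-1/2}=n^{-1/\kappa}$ of a given line have volume $O(1/n)$. Conditional on two nodes, the number of other nodes this close to their line is binomial with mean $O(1)$. For large $n$, it exceeds $\psi(n)$ with probability at most $e^{-2\psi(n)}$.

A ball of radius $1/10$ has volume at most $1/25$. By Chernoff's bound, such a ball around a given node contains more than $n/10$ nodes with probability $e^{-\Omega(n)}$.

A union bound now shows that, with probability at least $1-e^{-\psi(n)}$, every tube contains at most $2\psi(n)$ nodes and every such ball contains at most $n/10$ nodes. Assume that this event holds.

Let $F=1$ on all long links. Then $\omega(F)\le4\psi(n)^2$. Also $\psi(L)\le\psi(n)^3$ and $L^{\kappa/2}=O(n)$. By Theorem 1, all long links can simultaneously have rate
$$R_0=\frac1{n\,\psi(n)^{C'}}$$
for a constant $C'$.

Let $\Lambda$ be admissible. For each pair $(z,z')$, at least $n/2$ nodes are at distance at least $1/10$ from both $z$ and $z'$. Split $\Lambda(z,z')$ equally among these relays. Each link then carries at most $2/n$ as a first hop, by the row sums, and at most $2/n$ as a second hop, by the column sums. Only long links are used. Hence $\lambda^*\ge nR_0/4$. ∎

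Under the complete profile no other signal is present during a reception. The same schedules are therefore valid in a physical SINR model with any path loss, provided that each link succeeds in the absence of interference.

### B. The Resolution at Which Delays Begin to Help

**Theorem 3.** *Fix $d\ge2$ and the protocol profile with $\Delta>0$, and let $L=L(n)\ge1$. With probability tending to $1$,*
$$\lambda^*\le C\Big(n^{-1/d}+\frac{L^{d-1}\log n}{n}\Big).\tag{16}$$
*If $L\ge n^{1/d}$, then also, with probability tending to $1$,*
$$\lambda^*\ge\psi(n)^{-C}\min\Big\{1,\Big(\frac{L^{d-1}}{n^2}\Big)^{1/(d+1)}\Big\}.\tag{17}$$
*In particular, for $L=n^\gamma$ with $\gamma$ fixed, the throughput exceeds $n^{-1/d}$ by a positive power of $n$ if and only if $\gamma>1/d$.*

**Example 1.** In the plane, the aggregate throughput $n\lambda^*$ is at least $(nL)^{1/3-o(1)}$ for $n^{1/2}\le L\le n^2$. In three dimensions, it is at least $(nL)^{1/2-o(1)}$ for $n^{1/3}\le L\le n$.

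The converse uses the following outer bound. It is a scheduling counterpart of the bound on spatial degrees of freedom in [19].

**Lemma 3.** *Under the protocol profile, for any placement of $n\ge2$ nodes in $[0,1]^d$, every $R\in\mathcal R$ satisfies*
$$\sum_lR(l)\,|l|\le C\big(n^{\kappa/d}+L^\kappa\log n\big).$$

*Proof.* Fix $\ell\le\sqrt d$ and consider the links with length in $(\ell,2\ell]$. Let $c_0>0$ be a small constant, and put $\theta=c_0\min\{1,(\ell L)^{-1/2}\}$.

Choose a $\theta$-net of $O(\theta^{-\kappa})$ unit vectors, and assign each link to a net vector $\mathbf e$ within $\theta$ of its direction. For each $\mathbf e$, tile space by boxes of length $c_0\ell$ along $\mathbf e$ and width $\theta\ell$ in the other directions. Group together the links with the same $\mathbf e$, the same transmitter box and the same receiver box.

For each $\mathbf e$ there are $O(\ell^{-d}\theta^{-\kappa})$ transmitter boxes, and each allows $O(1)$ receiver boxes. The number of groups is therefore $O(\ell^{-d}\max\{1,\ell L\}^\kappa)$.

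Let $l,l'$ belong to one group, possibly with $l=l'$. For small $c_0$, the vector $\mathrm r_l-\mathrm s_{l'}$ has component at least $\ell/2$ along $\mathbf e$, and its transverse component has length at most $(2+\sqrt\kappa)\theta\ell$. Thus
$$0\le|\mathrm r_l-\mathrm s_{l'}|-\mathbf e\cdot(\mathrm r_l-\mathrm s_{l'})\le(2+\sqrt\kappa)^2\theta^2\ell\le\frac1{4L}.$$
It follows that $D_{\mathcal L}(l,l')$ is within $1/4$ of $L\,\mathbf e\cdot(\mathrm s_{l'}-\mathrm s_l)$. Moreover, $|\mathrm s_{l'}-\mathrm s_l|\le\sqrt d\,c_0\ell\le\Delta|l|$ for small $c_0$, so $l'\in\mathcal I(l)$ whenever $l'\ne l$.

By (1), the numbers $t-L\,\mathbf e\cdot\mathrm s_l$, taken over the transmissions of the group in a collision-free schedule, differ pairwise by at least $1/2$. Each group therefore has total rate at most $2$. The links with length in $(\ell,2\ell]$ thus contribute $O(\ell^{-\kappa}+L^\kappa)$ to the sum in the lemma.

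Sum this bound over $\ell=2^jn^{-1/d}\le\sqrt d$, $j\ge0$. The remaining links have length at most $n^{-1/d}$ and total rate at most $n$, so they contribute at most $n^{\kappa/d}$. ∎

*Proof of Theorem 3.* With probability tending to $1$, each of the slabs $\{z_1\le1/3\}$ and $\{z_1\ge2/3\}$ contains at least $n/4$ nodes. A matching between them is admissible, and routing it at rate $\lambda$ requires $\sum_lR(l)|l|\ge\lambda n/12$. Lemma 3 gives (16).

To prove (17), we apply Theorem 2 locally and relay along a grid. Let $\rho_0$ be the minimum in (17), and put
$$H=\max\{\rho_0/4,\ (\psi(n)/n)^{1/d}\},\qquad K=\lceil1/H\rceil,\qquad \rho=1/K.$$
For large $n$, we have $K\ge2$ and $H/2\le\rho\le H$.

Partition the unit cube into $K^d$ cells of side $\rho$, and let $\bar n=n\rho^d\ge2^{-d}\psi(n)$. With probability tending to $1$, every cell contains between $\bar n/2$ and $2\bar n$ nodes. Condition on an assignment of nodes to cells' counts of this kind only through the block counts used below, as follows. A *block* is a cube of side $2\rho$ made of $2^d$ cells. On the event just described, the number $n'$ of nodes in any block satisfies
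$$\psi(n)/2\le n'\le2^{d+1}\bar n.\tag{18}$$

*Traffic within a block.* We claim that, with probability tending to $1$, every block satisfying (18) has throughput at least $\psi(n)^{-C'}$ when operated alone.

Suppose first that $H=(\psi(n)/n)^{1/d}$. Then $n'=O(\psi(n))$, and time sharing among single links gives throughput at least $1/n'$.

Otherwise $\rho\le\rho_0/4$, so $n^2\rho^{d+1}\le4^{-d-1}L^\kappa$. Hence
$$(n')^2\le4^{d+1}n^2\rho^{2d}\le(\rho L)^\kappa.$$
After rescaling to the unit cube, the block has resolution $2\rho L\ge(n')^{2/\kappa}$. Conditional on $n'$ alone, its nodes are independent and uniform, so Theorem 2 applies. The probability that this block satisfies (18) but fails the claim is at most $\exp(-\psi(\psi(n)/2))=o(1/n)$. There are at most $n$ blocks, and the claim follows.

Color the blocks with $O(1)$ colors so that distinct blocks of one color are more than $2(1+\Delta)\sqrt d\,\rho$ apart. Under the protocol profile, blocks of one color do not interfere. Time sharing among the colors costs a constant factor.

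*Routing.* Let $\Lambda$ be admissible. Split the traffic of each pair equally among all $K^d$ cells, used as intermediate cells. Join the source cell to the intermediate cell by correcting coordinates $1,\dots,d$ in order. Join the destination cell to the intermediate cell in the same way, and traverse that path in reverse.

Consider an ordered pair of cells adjacent in direction $i$. In the first phase it is used by sources from at most $K^i$ cells. Each such source sends at most a fraction $K^{-(i-1)}$ of its traffic through it, because the first $i-1$ coordinates of the intermediate cell are prescribed. Its load is thus at most $2\bar nK$, and the same bound holds in the second phase.

Spread each flow uniformly over the nodes of every cell it visits, including the source and destination cells. Each node then sends and receives $O(K)$ in total. Any two adjacent cells lie in a common block, so each block must carry $O(K)$ times an admissible matrix. Therefore
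$$\lambda^*\ge\frac{\psi(n)^{-C'}}{O(K)}.$$
Since $1/K\ge\rho_0/8$, this proves (17).

Finally, let $L=n^\gamma$. If $\gamma\le1/d$, then (16) gives $\lambda^*=O(n^{-1/d}\log n)$. If $\gamma>1/d$, the exponent $\min\{0,(\gamma\kappa-2)/(d+1)\}$ in (17) exceeds $-1/d$. ∎

## VI. Concluding Remarks

For random static nodes with Euclidean delays, collision-free scheduling at polynomial bandwidth comes within a factor $n^{o(1)}$ of interference-free throughput. Three questions remain open.

1. *The optimal resolution.* Theorem 2 uses $L=n^{2/(d-1)}$, while (16) shows that nearly linear throughput requires $L\ge n^{1/(d-1)-o(1)}$. We do not know whether the exponent in (17) is tight.
2. *The subpolynomial loss.* The factor $\psi(n)^C$ is large at practical network sizes, so the result is asymptotic. A more economical version of Lemma 1 would reduce it.
3. *Imperfect geometry.* We assumed a single propagation path, constant speed, exact positions and a common clock. It would be useful to know how much of the gain survives multipath and refraction, particularly in underwater networks.

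## References

[1] S. Yang, J. Ma and Y. Liu, "Wireless network scheduling with discrete propagation delays: Theorems and algorithms," arXiv:2107.03083.

[2] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[3] P. Gupta and P. R. Kumar, "Internets in the sky: The capacity of three-dimensional wireless networks," *Commun. Inf. Syst.*, vol. 1, 2001.

[4] M. Grossglauser and D. N. C. Tse, "Mobility increases the capacity of ad hoc wireless networks," *IEEE/ACM Trans. Netw.*, vol. 10, 2002.

[5] A. Özgür, O. Lévêque and D. N. C. Tse, "Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[6] U. Niesen, "Interference alignment in dense wireless networks," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] M. Chitre, M. Motani and S. Shahabudeen, "Throughput of networks with large propagation delays," *IEEE J. Ocean. Eng.*, vol. 37, 2012.

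[8] L. Grokop, D. N. C. Tse and R. D. Yates, "Interference alignment for line-of-sight channels," arXiv:0809.3035.

[9] Y. Fan, Y. Liu and S. Yang, "Continuity of link scheduling rate region for wireless networks with propagation delays," in *Proc. IEEE ISIT*, 2022.

[10] Y. Liu, S. Yang and C. T. Li, "Joint scheduling and multiflow maximization in wireless networks," arXiv:2509.14582.

[11] A. Cohen, C. Pohoata and D. Zakharov, "Lower bounds for incidences," arXiv:2409.07658.

[12] A. Logunov and D. Zakharov, "A fractal-like configuration of point-line pairs for the minimal distance problem," preprint, 2025.

[13] Z. Hunter, C. Pohoata, J. Verstraete and S. Zhang, "Large point-line matchings and small Nikodym sets," arXiv:2601.19879.

[14] C. Pohoata, "The sharp exponent for the minimal distance problem," arXiv:2607.20422.

[15] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, 1946.

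[16] A. Sárközy, "On distances near integers, I, II," *Studia Sci. Math. Hungar.*, vol. 11, 1976.

[17] I. Z. Ruzsa, "Difference sets without squares," *Period. Math. Hungar.*, vol. 15, 1984.

[18] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *Proc. ACM STOC*, 1981.

[19] M. Franceschetti, M. D. Migliore and P. Minero, "The capacity of wireless networks: Information-theoretic and physical limits," *IEEE Trans. Inf. Theory*, vol. 55, 2009.
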